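# Jacobi type conditions for singular extremals of arbitrary order with a scalar control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a totally singular extremal of a smooth optimal control problem, linear in a bounded scalar control, with general endpoint constraints. The Lagrange multipliers are assumed unique and normal, and the controlled vector field is assumed not to vanish on the trajectory. For every finite local order $q$ and intrinsic order $r$ we obtain adjoint pairs of necessary and sufficient conditions for weak, Pontryagin and strong minima. If $q\le 2r$, the conditions for a weak minimum are pointwise ones together with a sign condition on the second variation. If $q>2r$, the second variation has to be replaced by a quadratic form containing an additional nonnegative control. For a fixed left endpoint and equality constraints, under a controllability assumption, the sign of this form is determined by a piecewise linear Euler–Jacobi equation. Examples for every $q>2r$ show that weak minimality can be lost strictly before the conjugate point of the second variation.

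**Keywords:** singular extremal, local and intrinsic order, iterated Goh transformation, Euler–Jacobi equation, conjugate point

## 1. Optimality conditions for an extremal of order q

### 1.1. The problem and the known results

On a fixed interval $[0,T]$ consider

**Problem A:**
$$\dot x=f_0(t,x)+u\,f_1(t,x),\qquad u_-(t)\le u\le u_+(t),\tag{1}$$
$$\eta(p)=0,\qquad \varphi_i(p)\le0\ \ (i\in I),\qquad J=\varphi_0(p)\to\min .\tag{2}$$

Here $x\in\mathbb R^n$, the control $u$ is scalar and measurable, $p=(x(0),x(T))$, the function $\eta$ is vector-valued, and $I$ is a finite set. The functions $u_\pm$ are continuous and all other data are of class $C^\infty$.

We fix a smooth admissible process $(x^0,u^0)$ such that $u_-<u^0<u_+$ and $f_1(t,x^0(t))\ne0$ on $[0,T]$. After shifting the variables and dropping the inactive inequalities, we have $x^0=0$, $u^0=0$, $f_0(t,0)=0$, and $\varphi_i(0)=0$ for all $i$, including $i=0$.

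Put $A(t)=f_{0x}(t,0)$. A collection of multipliers $\alpha_i\ge0$, $\beta$, $\psi(t)$, with $l=\sum\alpha_i\varphi_i+\beta\eta$, is defined by
$$\dot\psi=-\psi A,\qquad \psi(0)=l_{x(0)},\qquad \psi(T)=-l_{x(T)},\qquad \psi(t)f_1(t,0)=0.\tag{3}$$
Throughout the paper we assume that such a collection exists, is unique up to a positive factor, and has $\alpha_0=1$.

When is this singular extremal a local minimum? Dmitruk (1977, 1983) obtained *adjoint pairs* of conditions, in which the sufficient condition differs from the necessary one only by the strictness of the inequalities. Dmitruk (2008) expressed them through conjugate points. The sufficient conditions require the Legendre coefficient to be positive after one transformation of Goh (1966), that is, the extremal must have order one. The same restriction is present in the results on strong minima of Stefani (2004) and Chittaro, Stefani (2016), and in Aronna, Bonnans, Dmitruk, Lotito (2012).

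For higher orders, pointwise necessary conditions are given by Kelley, Kopp, Moyer (1967) and Krener (1977); see also Bianchini (1998). Sufficiency can be handled when the degeneracy holds identically near the trajectory, by reduction to a regular problem (Gurman, 1977) or by constructing a synthesis (Zelikin, Borisov, 1994). For a degeneracy that holds only along the extremal, the closest results concern small-time controllability at an equilibrium: Kawski (1987) and Beauchard, Marbach (2018, 2022, 2026). They show that cubic and higher terms can overcome a positive quadratic term. We know of no adjoint pair, and no Jacobi condition for minimality, covering such extremals.

We give adjoint pairs for every finite order (Theorem 1) and a conjugate point test (Theorem 2). The main new feature is that nonlinear terms do more than add pointwise conditions: they can move the conjugate point.

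### 1.2. The local and intrinsic orders

Regard $D=\partial_t+f_0$ and $f_1$ as vector fields in the space of $(t,x)$, with the bracket $[X,Y]=Y'X-X'Y$. Define
$$g_1=f_1,\qquad g_{j+1}=[g_j,D],\qquad W_j=[g_j,g_{j+1}],\qquad R_j(t)=-\tfrac12\psi W_j .$$
The fields $g_j$, $W_j$ have no $t$-component. In products with $\psi$, fields and their derivatives are evaluated at $(t,0)$. Along the trajectory $g_{j+1}=Ag_j-\dot g_j$, so (3) gives $\psi g_j\equiv0$ for all $j$.

We fix integers $1\le r\le q$ such that
$$W_j\equiv0\ \text{ near the trajectory for } j<r,\qquad R_j\equiv0\ \text{ on }[0,T]\ \text{ for } j<q.\tag{4}$$
The largest such $r$ and $q$ are the *intrinsic* and the *local* order, in the terminology of Lewis (1980). Only (4) will be used. The inequality $R:=R_q\ge0$ is the generalized Legendre–Clebsch condition.

Set
$$d=\max\{q-2r,\,0\},\qquad m=q+d.$$
For a control $u$ define its primitives by
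$$y_0=u,\qquad \dot y_j=y_{j-1},\qquad y_j(0)=0\quad(j\ge1),$$
and write $y=(y_1,\dots,y_q)$, $z=y_q$, $v=y_r$.

We need the coefficients
$$B=g_{q+1}(t,0),\qquad Q=-\tfrac12\psi f_{0xx},\qquad P=-\psi\,(g_{q+1})_x,$$
$$e_{ii}=-\tfrac16\psi[g_i,W_i],\qquad e_{ij}=-\tfrac12\psi[g_j,W_i]\quad(i<j).$$
The indices of $e_{ij}$ always satisfy $r\le i\le j\le q$. If $q\ge2r$, we also put
$$C=\tfrac12W_r(t,0),\qquad N=-\tfrac12\psi\,(W_r)_x,\qquad e=e_{rq},\qquad k=-\tfrac1{24}\psi[g_r,[g_r,W_r]].$$
If $q<2r$, we put $C=0$, $N=0$, $e=k=0$. In all cases $\psi B=\psi C=0$.

### 1.3. The objects entering the conditions

**a) The order of minimum.** As the order in the sense of Levitin, Milyutin, Osmolovskii (1978) we take
$$\gamma=|x(0)|^2+|y(T)|^2+\int_0^T\Gamma(y)\,dt,\qquad 
\Gamma(y)=\begin{cases}z^2,&q\le2r,\\ z^2+v^4,&q>2r.\end{cases}$$
For $q=1$ this is the order used in Dmitruk (2008).

**b) Conditions of equality type.** These are the identities
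$$e_{ij}(t)\equiv0\qquad\text{whenever }\ 2i+j<2q-d.\tag{E}$$

**c) A condition of Legendre type.** Let
$$F_t(y)=R(t)z^2+\sum_{2i+j=2q-d}e_{ij}(t)\,y_i^2y_j+k(t)v^4 .$$
A *profile* is a smooth periodic function $\zeta(s)$, of any period. Functions of $y$ are evaluated on a profile by setting $y_j=\zeta^{(q-j)}$, and $\langle\cdot\rangle$ denotes the mean in $s$. If $q\le2r$, a profile is *admissible at* $t$ when $u_-(t)<\zeta^{(q)}(s)<u_+(t)$ for all $s$. If $q>2r$, every profile is admissible. For $c\ge0$ the condition reads
$$\langle F_t(\zeta)\rangle\ge c\,\langle\Gamma(\zeta)\rangle\qquad\text{for all $t$ and all profiles admissible at }t.\tag{$L_c$}$$

**d) The effective Legendre form.** For $q<2r$ put $\kappa=0$. For $q\ge2r$ put
$$\kappa(t)=\inf\{\langle F_t(\zeta)\rangle:\ \zeta\text{ admissible at }t,\ \langle\zeta\rangle=0,\ \langle v^2\rangle=1\}.\tag{5}$$
Define
$$M_t(z,a)=R(t)z^2+e(t)za+\kappa(t)a^2 .$$

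We record some elementary properties. Give $y_j$ the weight $j+d$. Then $z$ has weight $m$, and $v^2$ has weight at least $m$, with equality exactly when $q\ge2r$. Both $F_t$ and $\Gamma$ are homogeneous of weight $2m$. The dilation $\zeta\mapsto\lambda^m\zeta(s/\lambda)$ multiplies $y_j$ by $\lambda^{j+d}$ and preserves admissibility.

A dilated small sinusoid therefore competes in (5) for all $t$, so $\kappa$ is bounded above. Admissibility is an open condition in $t$, so $\kappa$ is upper semicontinuous. Under $(L_0)$ it is nonnegative.

The only cubic term of $F_t$ that can contain $z$ is $ev^2z$. Hence
$$\langle F_t(\zeta)\rangle=R\langle\zeta\rangle^2+e\langle\zeta\rangle\langle v^2\rangle+\langle F_t(\zeta-\langle\zeta\rangle)\rangle .\tag{6}$$
Using the dilation, we conclude that under $(L_0)$ every admissible profile satisfies
$$\langle F_t(\zeta)\rangle\ge M_t(\langle\zeta\rangle,\langle v^2\rangle).\tag{7}$$
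If $q\ge2r$, the right side is the exact infimum of the left side for the given two means. In that case admissible profiles also satisfy
$$\langle v^2\rangle^2\le\mathrm{const}\,\langle\Gamma(\zeta)\rangle .\tag{8}$$
This is clear for $q>2r$. For $q=2r$ it follows from $\langle v^2\rangle=(-1)^r\langle\zeta\,\zeta^{(q)}\rangle$.

**e) The cone of critical variations.** A *variation* is a tuple $\bar w=(\bar\xi,\bar z,\bar a,\bar h)$ with $\bar z,\bar a\in L_2[0,T]$, $\bar h\in\mathbb R^q$, and
$$\dot{\bar\xi}=A\bar\xi+B\bar z+C\bar a,\qquad \bar a\ge0 .\tag{9}$$
If $q<2r$, we require $\bar a=0$. We use the Hilbert norm of $(\bar\xi(0),\bar z,\bar a,\bar h)$. Put
$$\bar p=\Big(\bar\xi(0),\ \bar\xi(T)+\sum_j\bar h_jg_j(T,0)\Big).$$
The cone $K$ consists of the variations with $\eta'\bar p=0$ and $\varphi_i'\bar p\le0$ for $i\in I\cup\{0\}$. Let $K^0=K\cap\{\bar a=0\}$.

**f) The quadratic form.** Denote by $e^{sg}$ the flow of $g$ at a frozen $t$, and set
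$$\Theta(t,y,\xi)=e^{y_1g_1}\circ\dots\circ e^{y_qg_q}(\xi).$$
Let $\omega$ be the quadratic Taylor term at zero of the function $(\xi_0,\xi_1,h)\mapsto l(\xi_0,\Theta(T,h,\xi_1))$. Define
$$\Omega(\bar w)=\omega(\bar\xi(0),\bar\xi(T),\bar h)+\int_0^T\big[(Q\bar\xi,\bar\xi)+(P\bar\xi)\bar z+(N\bar\xi)\bar a+M_t(\bar z,\bar a)\big]dt .$$
On $K^0$ the terms with $\bar a$ are omitted, and $\Omega$ is half the second variation after $q$ Goh transformations. The new control $\bar a$ represents the local mean of $v^2$ for a rapidly oscillating $v$.

### 1.4. The adjoint pairs

We say that the reference process gives a *strong minimum with constant* $c\ge0$ if $J\ge c\gamma$ for all admissible processes with $\|x\|_C$ small enough. For a *Pontryagin* minimum we also require $\|u\|_1$ to be small, and for a *weak* minimum $\|u\|_\infty$. With $c=0$ these are the usual notions. With $c>0$ the minimum is strict.

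To each type of minimum we assign a pointwise inequality and a cone:

| type of minimum | $q\le2r$ | $q>2r$ |
|---|---|---|
| weak | $R(t)\ge c$, and $K^0$ | $(L_c)$, and $K$ |
| Pontryagin | $(L_c)$, and $K^0$ | $(L_c)$, and $K$ |
| strong | $(L_c)$, and $K$ | $(L_c)$, and $K$ |

**THEOREM 1** *Let the assumptions of Section 1.1 and relations (4) hold. Choose a type of minimum and take the pointwise inequality and the cone from the table.*

*a) If the reference process gives a minimum of this type, then (E) holds, the pointwise inequality holds with $c=0$, and $\Omega\ge0$ on the cone.*

*b) The reference process gives a minimum of this type with some positive constant if and only if (E) holds, the pointwise inequality holds with some $c>0$, and $\Omega(\bar w)>0$ for all nonzero $\bar w$ in the cone.*

For $q<2r$ we have $K=K^0$, so the only integral condition is the one on the second variation. For $q=2r$ the additional control matters for the strong minimum only. For $q>2r$ it matters already for the weak minimum. In this last case the three types have the same conditions, and these do not depend on $u_\pm$.

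**REMARK 1** Let $q>2r$, and let $E_t$ be the cubic part of $F_t$. Multiplying a profile by real constants shows that $(L_0)$ means
$$R\ge0,\qquad k\ge0,\qquad \sup_{\zeta\ne\mathrm{const}}\frac{\langle E_t(\zeta)\rangle^2}{\langle z^2\rangle\langle v^4\rangle}\le4Rk .$$
Suppose that $E_t=ev^2z$, as is automatic for $r=1$, $q=3$. Profiles of small period with $v$ close to a square wave give $\kappa\le k$. So $(L_0)$ forces the form $Rz^2+eza+ka^2$ to be nonnegative. Conversely, if this form is nonnegative, then $(L_0)$ holds, and Jensen's inequality gives $\kappa=k$.

**REMARK 2** As with every adjoint pair, the cases where (a) holds and (b) fails remain undecided. In particular, for $q>2r$ part (b) requires both $R>0$ and $k>0$. We claim no novelty for the case $r=q$ or for individual identities in (E). The brackets of Section 1.2, and the use of interpolation inequalities to compare the corresponding terms, come from Beauchard, Marbach (2022). Formula (5) is a cell problem of the kind used in homogenization.

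## 2. Proof of Theorem 1

### 2.1. The iterated Goh transformation

We substitute $x=\Theta(t,y,\xi)$, so that $\xi(0)=x(0)$. This is a finite part of the product expansion of Sussmann (1986).

**LEMMA 1** *For small $\xi$ and $y$ the differential equation in (1) is equivalent to*
$$\dot\xi=f_0(t,\xi)+z\,g_{q+1}(t,\xi)+\sum_{i=r}^q y_i^2\,\Phi_i(t,\xi,y_i,\dots,y_q),\tag{10}$$
*where the $\Phi_i$ are smooth and*
$$\Phi_i=\tfrac12W_i+\tfrac16y_i[g_i,W_i]+\tfrac12\sum_{j>i}y_j[g_j,W_i]+O(y_i^2+\dots+y_q^2).$$
*The Taylor coefficient of $y_i^2$ in $\Phi_i$ is $\frac1{24}[g_i,[g_i,W_i]]$.*

*Proof.* Let a star denote the pullback of a vector field. Since $\frac d{ds}(e^{sg})^*Y=(e^{sg})^*[g,Y]$, Taylor's formula gives
$$(e^{y_jg_j})^*D=D+y_jg_{j+1}+V_j,\qquad V_j=\int_0^{y_j}(y_j-s)\,(e^{sg_j})^*W_j\,ds .$$
Put $X_0=(t,x)$ and $X_{j-1}=e^{y_jg_j}(X_j)$. Suppose that $X_{j-1}$ has velocity $D+y_{j-1}g_j+Y_{j-1}$, as is true for $j=1$ with $Y_0=0$. Since $\dot y_j=y_{j-1}$, the velocity of $X_j$ is
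$$(e^{y_jg_j})^*(D+Y_{j-1})=D+y_jg_{j+1}+Y_j,\qquad Y_j=V_j+(e^{y_jg_j})^*Y_{j-1}.$$
Thus $Y_q=\sum_i(e^{y_qg_q})^*\cdots(e^{y_{i+1}g_{i+1}})^*V_i$, and $V_i=0$ for $i<r$ by (4). Expanding the $i$-th term in powers of $y$ gives the stated coefficients. ∎

### 2.2. Expansion of the Lagrange function

Consider solutions of (1) with $\|x\|_C\to0$. Choose a smooth row vector $\ell(t)$ with $\ell(t)f_1(t,0)=1$. As $u$ is bounded, $u=\ell\dot x+O(|x|)$. Integration by parts gives $\|y\|_C\to0$. Hence $\xi$ is well defined, $\|\xi\|_C\to0$, and $\gamma\to0$.

Let $j_0=1$ if $q\le2r$, and $j_0=r$ otherwise. Put
$$\rho(t)=\max_{j_0\le j\le q}|y_j(t)|^{1/(j+d)} .$$

**LEMMA 2** *As $\|x\|_C\to0$,*
$$\int_0^T\rho^{2m}dt+\|\xi\|_C^2\le\mathrm{const}\,\gamma,\qquad \|\dot\xi-A\xi-Bz-Cv^2\|_2=o(\sqrt\gamma),\tag{11}$$
$$\begin{aligned}l(p)={}&\omega(\xi(0),\xi(T),y(T))+\int_0^T\big[(Q\xi,\xi)+(P\xi)z+(N\xi)v^2+F_t(y)\big]dt\\&+\sum_{2i+j<2q-d}\int_0^Te_{ij}\,y_i^2y_j\,dt+o(\gamma).\end{aligned}\tag{12}$$
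*If, in addition, $q\le2r$ and $\|u\|_\infty\to0$, then $\int F_t(y)\,dt=\int Rz^2dt+o(\gamma)$.*

*Proof.* We use the Gagliardo–Nirenberg inequality on a bounded interval (Nirenberg, 1959): for integers $0\le i\le\nu$ and $b\in\{4,\infty\}$,
$$\|z^{(i)}\|_s\le\mathrm{const}\big(\|z^{(\nu)}\|_b^{i/\nu}\|z\|_2^{1-i/\nu}+\|z\|_2\big),\qquad \frac1s=\frac i{\nu b}+\frac12\Big(1-\frac i\nu\Big).$$
Apply it with $i=q-j$. If $q>2r$, take $\nu=q-r$ and $b=4$. Then $s=2m/(j+d)\ge2$, and $\|y_j\|_s\le\mathrm{const}\,\gamma^{1/s}$ for $r\le j\le q$. If $q\le2r$, take $\nu=q$ and $b=\infty$, which gives
$$\int_0^T|y_j|^{2q/j}dt\le\mathrm{const}\,(\|u\|_\infty+\|z\|_2)^{2q/j-2}\,\|z\|_2^2,\qquad 1\le j\le q .\tag{13}$$
In both cases $\int\rho^{2m}dt\le\mathrm{const}\,\gamma$. By (10), $|\dot\xi|\le\mathrm{const}(|\xi|+\rho^m)$, and Gronwall's inequality gives the bound for $\xi$.

Assign the weight $m$ to $\xi$ and put $\hat\rho=\max\{\rho,|\xi|^{1/m}\}$. Then $\hat\rho\to0$ uniformly and $\int\hat\rho^{2m}dt\le\mathrm{const}\,\gamma$. The right side of (10) equals $A\xi+Bz+Cv^2+O(\hat\rho^{m+1})$. This proves (11).

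By (3) and $\psi g_j=0$, the linear Taylor term of $l(\xi(0),\Theta(T,y(T),\xi(T)))$ is
$$\psi(0)\xi(0)-\psi(T)\xi(T)=-\int_0^T\psi(\dot\xi-A\xi)\,dt .$$
The quadratic term is $\omega$, and the remainder is $O(\gamma^{3/2})$.

Substitute (10) into the last integral and expand. Each of $y_r,\dots,y_q$ has weight at least $m/2$, with equality only for $v$ when $q\ge2r$. So among the monomials of weight at most $2m$, the only possible one of degree above three is $v^4$, and the only possible cubic ones containing $\xi$ are those in $\xi v^2$. The terms $\psi Bz$ and $R_iy_i^2$, $i<q$, vanish. By Lemma 1, the remaining terms of weight at most $2m$ are those displayed in (12). The remainder is $O(\hat\rho^{2m+1})$, and its integral is $o(\gamma)$.

Finally, let $q\le2r$ and $\|u\|_\infty\to0$. The right side of (13) is $o(\gamma)$ for $j<q$. Every monomial of $F_t-Rz^2$ has weight $2q$ and contains such a $y_j$. Hölder's inequality gives the last assertion. ∎

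### 2.3. The lower estimate

**LEMMA 3** *Assume $(L_c)$ with some $c\ge0$. Take a sequence of solutions of (1) with $\|x\|_C\to0$ and $\varepsilon:=\sqrt\gamma>0$. Suppose that $z/\varepsilon\to\bar z$ and $v^2/\varepsilon\to\bar a$ weakly in $L_2$. Then*
$$\liminf\frac1\gamma\int_0^TF_t(y)\,dt\ge\int_0^TM_t(\bar z,\bar a)\,dt,\qquad \liminf\frac1\gamma\int_0^T(F_t-c\Gamma)(y)\,dt\ge0.\tag{14}$$

*Proof.* We cut $z$ into pieces and close each piece up into a profile. Pass to a subsequence realizing the lower limit in question, and put $\tau=\varepsilon^{1/m}$. Fix $\delta\in(0,1)$. Choose $\Delta\le\delta/3$, with $T/\Delta$ an integer, such that
$$(1-\delta)\,[u_-(t),u_+(t)]\subset(u_-(t'),u_+(t'))\qquad\text{for }|t-t'|\le3\Delta .$$

Divide $[0,T]$ into intervals of length $\Delta$. By (11), the middle third of each contains a point where $\rho=O(\tau)$. Here and below the constants in $O(\cdot)$ may depend on $\Delta$. The same bound holds at $0$, where $y=0$, and at $T$, where $|y|\le\varepsilon$. Use all these points as a partition. Along a subsequence they converge, and define limit intervals $I_\nu$ of length between $\Delta/3$ and $2\Delta$.

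Restrict $z$ to one interval of the partition. Continue it beyond each endpoint $t_*$ by
$$z(t_*+s)=\phi\Big(\frac s{L\tau}\Big)\sum_{j=j_0}^qy_j(t_*)\frac{s^{q-j}}{(q-j)!},$$
where $\phi\in C_c^\infty(-1,1)$ equals $1$ near zero. On the added parts
$$z^{(q-i)}=O\Big(\tau^{i+d}\sum_{j\ge j_0}L^{i-j}\Big).$$
If $d=0$, this gives $z^{(q)}=O(1/L)$, and we fix $L$ so large that $|z^{(q)}|<\min_t\min\{-u_-,u_+\}$ there. If $d>0$, we take $L=1$.

The added parts have length $O(\tau)$. They contribute $O(\tau^{m+1})=o(\varepsilon)$ to the integrals of $z$ and $v^2$, and $O(\tau^{2m+1})=o(\gamma)$ to those of $F$ and $\Gamma$.

Repeat the extended function periodically and multiply it by $1-\delta$. It belongs to $C^{q-r}$, and also to $W^{q,\infty}$ if $d=0$. Far enough along the sequence, its mollifications are profiles admissible at every point $t'$ of the corresponding $I_\nu$. So it satisfies (7) and $(L_c)$ at each such $t'$. Moreover,
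$$|F_t(y)-F_{t'}((1-\delta)y)|\le\mathrm{const}\,\delta\rho^{2m},$$
with a constant independent of $\delta$ and $\Delta$.

Let $\bar z^\delta,\bar a^\delta$ be the step functions obtained by averaging $\bar z,\bar a$ over the $I_\nu$. Multiply (7) by the period, divide by $\gamma$, sum over the partition and pass to the limit. For any points $t'_\nu\in I_\nu$ we get
$$\liminf\frac1\gamma\int_0^TF_t(y)\,dt\ge\sum_\nu\int_{I_\nu}M_{t'_\nu}\big((1-\delta)\bar z^\delta,(1-\delta)^2\bar a^\delta\big)dt-\mathrm{const}\,\delta .$$
Average this inequality over $t'_\nu\in I_\nu$, which replaces $M_{t'_\nu}$ by $M_t$. The coefficients of $M_t$ are bounded, and $(\bar z^\delta,\bar a^\delta)\to(\bar z,\bar a)$ in $L_2$ as $\delta\to0$. This proves the first inequality in (14).

The second follows from the same construction, applied to $F_t-c\Gamma$ with $(L_c)$ in place of (7). ∎

### 2.4. Sufficiency

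Suppose the conditions of part (b) hold, but the process does not give a minimum with any positive constant. Then there is a sequence of admissible processes, tending to zero in the chosen sense, with $\gamma>0$ and
$$l(p)\le J\le o(\gamma).$$
Put $\varepsilon=\sqrt\gamma$. By (11), along a subsequence $(\xi,z,v^2,y(T))/\varepsilon$ converges to a variation $\bar w$. The convergence is uniform in the first component and weak in $L_2$ in the next two. For $q<2r$ we indeed get $\bar a=0$, because $v^2\le\rho^{m+1}$. Since $p=\varepsilon\bar p+o(\varepsilon)$, we have $\bar w\in K$.

If $q=2r$ and $\|u\|_1\to0$, then $\|u\|_2\to0$, and $r$ integrations by parts give
$$\int_0^Tv^2dt=(-1)^r\int_0^Tzu\,dt+O(|y(T)|^2)=o(\varepsilon).$$
Hence $\bar a=0$ in this case too. So $\bar w$ always lies in the cone given by the table.

The inequalities (14) hold by Lemma 3. For a weak minimum with $q\le2r$ they follow instead from the last assertion of Lemma 2 and $R\ge c$.

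Now (E), (12) and the first inequality in (14) give $\Omega(\bar w)\le0$. Therefore $\bar w=0$. It follows that $\|\xi\|_C+|y(T)|=o(\varepsilon)$ and $\int\Gamma\,dt=\gamma+o(\gamma)$. The second inequality in (14) then gives $l(p)\ge c\gamma+o(\gamma)$, a contradiction.

### 2.5. Test processes

Call a variation *smooth* if $\bar a=0$, the function $\bar z$ is smooth and vanishes near $0$, and $\bar h_j=\bar z^{(q-j)}(T)$. Smooth variations form a dense subspace of $\{\bar a=0\}$. For such a variation, $\bar x=\bar\xi+\sum_j\bar z^{(q-j)}g_j(t,0)$ solves the linearized equation (1) with control $\bar z^{(q)}$ and has endpoints $\bar p$.

Let $I_+=\{i\in I:\alpha_i>0\}$, $I_0=I\setminus I_+$, and
$$\Lambda\bar w=\big(\eta'\bar p,\ (\varphi_i'\bar p)_{i\in I_+}\big).$$
Since $\psi B=\psi C=0$, every variation satisfies $l'\bar p=0$. Hence $K$ is given by $\Lambda\bar w=0$ and $\varphi_i'\bar p\le0$, $i\in I_0$.

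**LEMMA 4** *There is a finite-dimensional space $S$ of smooth variations on which $\Lambda$ is surjective, and which contains an element $\hat w$ with $\Lambda\hat w=0$ and $\varphi_i'\hat p<0$ for $i\in I_0$.*

*Proof.* Otherwise, by the theorem of the alternative, there is a combination $l_1=\sum_{i\in I}\alpha_i'\varphi_i+\beta'\eta$, with coefficients not all zero and $\alpha_i'\ge0$ on $I_0$, such that $l_1'\bar p=0$ for all smooth variations. Their controls are dense in $L_1$, so $l_1$ satisfies (3) with some adjoint function. Then $l+\delta l_1$, for small $\delta>0$, defines a second collection of multipliers with $\alpha_0=1$. This contradicts uniqueness. ∎

Consequently, any variation can be moved into $K$ by adding an element of $S$ whose norm is at most a constant times the violation of the constraints. This correction does not change $\bar a$.

An *oscillation* $\mathcal O$ is a finite family of pairs $(\theta_\nu,\zeta_\nu)$ of the following kind. The functions $\theta_\nu\in C_c^\infty(0,T)$ have disjoint supports and values in $[0,1]$. Each $\zeta_\nu$ is a profile of zero mean, admissible on the support of $\theta_\nu$. Put
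$$a_{\mathcal O}(t)=\sum_\nu\theta_\nu^2(t)\,\big\langle(\zeta_\nu^{(q-r)})^2\big\rangle\quad\text{if }q\ge2r,\qquad a_{\mathcal O}=0\quad\text{if }q<2r.$$

Given $\mathcal O$, a smooth variation and a small $\tau>0$, put $\varepsilon=\tau^m$ and define the *test process* by
$$x(0)=\varepsilon\bar\xi(0),\qquad z(t)=\varepsilon\Big(\bar z(t)+\sum_\nu\theta_\nu(t)\zeta_\nu(t/\tau)\Big),\qquad u=z^{(q)} .$$
Then $y(T)=\varepsilon\bar h$ and
$$y_j=\tau^{j+d}\Big(\sum_\nu\theta_\nu(t)\zeta_\nu^{(q-j)}(t/\tau)+O(\tau)\Big),\qquad 0\le j<q.\tag{15}$$
For small $\tau$ the control lies between $u_-$ and $u_+$. Since $y\to0$ uniformly, (10) shows that the trajectory exists on $[0,T]$ and $\|x\|_C\to0$. Also $\gamma=O(\varepsilon^2)$.

Let $\bar w$ be the variation with the same $\bar\xi(0),\bar z,\bar h$ and with $\bar a=a_{\mathcal O}$. Averaging of periodic functions, together with (11), gives
$$\frac p\varepsilon\to\bar p,\qquad \frac\gamma{\varepsilon^2}\to\gamma_{\mathcal O}(\bar w):=|\bar\xi(0)|^2+|\bar h|^2+\|\bar z\|_2^2+\sum_\nu\int_0^T\langle\Gamma(\theta_\nu(t)\zeta_\nu)\rangle dt .\tag{16}$$
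If (E) holds, then (12) and (6) also give
$$\frac{l(p)}{\varepsilon^2}\to\Omega_{\mathcal O}(\bar w):=\Omega_0(\bar w)+\sum_\nu\int_0^T\langle F_t(\theta_\nu(t)\zeta_\nu)\rangle dt ,\tag{17}$$
where $\Omega_0$ is $\Omega$ without the term $\kappa\bar a^2$. These limits are uniform when the smooth variation runs over a bounded subset of a finite-dimensional space.

**LEMMA 5** *Let $\bar w\in K$ have $\bar a=a_{\mathcal O}$. Every neighborhood of $(\bar\xi(0),\bar z,0,\bar h)$ contains a compact finite-dimensional set of smooth variations with the following property. For each small $\tau$, some element of this set gives an admissible test process with $J=l(p)$.*

*Proof.* Add a small positive multiple of $\hat w$ to $\bar w$. Approximate the resulting $(\bar z,\bar h)$ by smooth data, and restore $\Lambda=0$ by an element of $S$. We get a variation $\bar w'$, as close to $\bar w$ as we wish, with $\Lambda\bar w'=0$ and with strict inequalities for $i\in I_0$.

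Let $\Sigma$ be a linear right inverse of $\Lambda|_S$. For $b$ in a small closed ball, the strict inequalities persist for $\bar w'+\Sigma b$. Consider the corresponding test processes. The maps
$$b\mapsto\varepsilon^{-1}\big(\eta(p),(\varphi_i(p))_{i\in I_+}\big)$$
are continuous, and by (16) they converge uniformly to the identity. By Brouwer's theorem they have a zero for small $\tau$. At this zero $\varphi_i(p)<0$ for $i\in I_0$. So the process is admissible and $J=l(p)$. ∎

### 2.6. Necessity

Suppose the reference process gives a minimum of the chosen type with a constant $c\ge0$. Call an oscillation *allowed* if, for small $\tau$, its test processes lie in the neighborhood where $J\ge c\gamma$. By (15), the following oscillations are allowed:

- all of them, if $q>2r$ or the minimum is strong;
- those with a sufficiently short total support, for a Pontryagin minimum;
- those with sufficiently small $\|\zeta_\nu^{(q)}\|_\infty$, in every case.

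**Step 1: the identities (E).** Suppose they fail. Let $\sigma<2q-d$ be the least value of $2i+j$ with $e_{ij}\not\equiv0$. Choose $t_*\in(0,T)$ at which one of the coefficients with $2i+j=\sigma$ is nonzero. For an integer $\mu\ge3$, take the profile of zero mean with
$$\zeta^{(q)}=\cos(s+s_0)+\cos\mu s+\cos(\mu+1)s .$$
The only triples of its frequencies with zero sum are $\pm(1,\mu,-\mu-1)$. So for $2i+j=\sigma$,
$$\langle y_i^2y_j\rangle=\frac12\cos\Big(s_0-\frac{\sigma\pi}2\Big)\,\frac{1+\mu^{i-j}+(-\mu-1)^{i-j}}{(-\mu(\mu+1))^{i}} .$$
For large $\mu$, the nonzero term with the least $i$ dominates in $\sum_{2i+j=\sigma}e_{ij}(t_*)\langle y_i^2y_j\rangle$. Choose $s_0$ so that this sum is negative.

Multiply $\zeta$ by a small positive number and take $\theta\not\equiv0$ supported close to $t_*$. The oscillation $(\theta,\zeta)$ is allowed. Since $\sigma+3d<2m$, relations (12) and (15) give
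$$\frac{l(p)}{\tau^{\sigma+3d}}\to\int_0^T\theta^3\sum_{2i+j=\sigma}e_{ij}(t)\langle y_i^2y_j\rangle\,dt<0,$$
uniformly on compact finite-dimensional sets of smooth variations. These variations do not enter the limit, because $j<q$ in this sum.

By Lemma 4, the cone $K$ contains an element with $\bar a=a_{\mathcal O}$. Lemma 5 then yields admissible processes with $J<0$, a contradiction.

Thus (E) holds. Lemma 5 with (16) and (17) now implies
$$\Omega_{\mathcal O}(\bar w)\ge c\,\gamma_{\mathcal O}(\bar w)\quad\text{for every allowed $\mathcal O$ and every $\bar w\in K$ with }\bar a=a_{\mathcal O}.\tag{18}$$

**Step 2: the pointwise inequality.** Suppose $\langle(F_{t_*}-c\Gamma)(\zeta)\rangle<0$ for a profile admissible at $t_*$. By continuity we may take $t_*\in(0,T)$. Choose $\theta\in C_c^\infty(-1,1)$, $0\le\theta\le1$, so close to $1$ in $L_1$ that
$$b:=\int_{-1}^1\langle(F_{t_*}-c\Gamma)(\theta(t)\zeta)\rangle\,dt<0 .$$
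Put $\theta_\delta(t)=\theta((t-t_*)/\delta)$. Take the oscillation $\mathcal O=(\theta_\delta,\zeta-\langle\zeta\rangle)$ and the variation
$$\bar\xi(0)=0,\qquad \bar z=\langle\zeta\rangle\theta_\delta,\qquad \bar a=a_{\mathcal O},\qquad \bar h=0.$$
Here $\|\bar\xi\|_C=O(\delta)$, so an element of $S$ of size $O(\delta)$ moves the variation into $K$. By (6), the corrected variation has
$$\Omega_{\mathcal O}-c\gamma_{\mathcal O}=b\delta+O(\delta^2)<0 .$$
This contradicts (18) whenever $\mathcal O$ is allowed for small $\delta$. That is always so, except for a weak minimum with $q\le2r$. In that case we use constant profiles, which give the zero oscillation, and obtain $R\ge c$.

**Step 3: the integral inequality.** The zero oscillation in (18) gives $\Omega(\bar w)\ge c\|\bar w\|^2$ on $K^0$. It remains to treat the cases where $q\ge2r$ and the table prescribes $K$. There all oscillations are allowed.

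Take $\bar w\in K$ and a continuous function $\tilde\kappa>\kappa$. For each $t$, some profile in (5) is admissible and satisfies $\langle F_{t'}(\zeta)\rangle<\tilde\kappa(t')$ for all $t'$ near $t$. So on each interval of a sufficiently fine partition a single profile has these properties.

Approximate $\bar a$ in $L_2$ by positive step functions on such partitions. Dilate each profile so that $\langle v^2\rangle$ equals the value of the step function, and let the cutoffs approach the indicators of the intervals. We obtain oscillations with
$$a_{\mathcal O}\to\bar a\ \text{ in }L_2,\qquad \limsup\sum_\nu\int_0^T\langle F_t(\theta_\nu\zeta_\nu)\rangle dt\le\int_0^T\tilde\kappa\,\bar a^2dt .$$
Replace $\bar a$ by $a_{\mathcal O}$ in $\bar w$, and return to $K$ by corrections from $S$ that tend to zero. Passing to the limit in (18) and using (8), we get
$$\Omega_0(\bar w)+\int_0^T\tilde\kappa\,\bar a^2dt\ge c\,c_1\|\bar w\|^2,$$
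where $c_1>0$ depends only on the constant in (8).

The bounded upper semicontinuous function $\kappa$ is a decreasing limit of such functions $\tilde\kappa$. Hence $\Omega(\bar w)\ge c\,c_1\|\bar w\|^2$ on $K$.

With $c=0$ the three steps prove part (a). With $c>0$ they prove the remaining implication of part (b). Theorem 1 is proved. ∎

## 3. Jacobi type conditions

### 3.1. The Euler–Jacobi equation

From now on there are no endpoint inequality constraints, and the equalities have the form $x(0)=0$, $\eta_1(x(T))=0$. We omit the bars over variations.

Assume $(L_c)$ with $c>0$. If $q\ge2r$, the exactness of (7), together with (8), shows that $M_t$ is uniformly positive definite. To study $\Omega$ on $K^0$, which includes the case $q<2r$, it is enough to assume $R>0$. One then puts $a=0$ and $C=0$ in everything below.

For $s\in[0,T]$ let $K_s$ consist of the elements of $K$ with $z=a=0$ on $[0,s]$. Then $K_0=K$, and $K_T$ is a finite-dimensional subspace.

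The Euler–Jacobi equation is the stationarity system for $\Omega$ on $K_s$:
$$\dot\xi=A\xi+Bz+Ca,\qquad -\dot\chi=\chi A-2\xi^*Q-zP-aN.\tag{19}$$
Here $(z,a)$ maximizes $\sigma_1z+\sigma_2a-M_t(z,a)$ over $a\ge0$, where $\sigma_1=\chi B-P\xi$ and $\sigma_2=\chi C-N\xi$. Explicitly,
$$a=\frac{(2R\sigma_2-e\sigma_1)_+}{4R\kappa-e^2},\qquad z=\frac{\sigma_1-ea}{2R}.\tag{20}$$
This system is piecewise linear and Lipschitz in $(\xi,\chi)$.

Put $G=\eta_1'\big(\xi(T)+\sum_jh_jg_j(T,0)\big)$ and $\lambda=\omega(0,\xi(T),h)+bG$, where $b$ is a row vector. The boundary conditions are
$$\xi(s)=0,\qquad G=0,\qquad \chi(T)=-\lambda_{\xi(T)},\qquad \lambda_h=0.\tag{21}$$
A point $s\in[0,T)$ is *conjugate to* $T$ if (19)–(21) has a solution $(\xi,\chi,h,b)$ on $[s,T]$ with $(z,a)\not\equiv0$.

We use the following controllability assumption.

**(A)** If $\dot\chi=-\chi A$ and $\chi B=0$ on some nondegenerate interval, then $\chi B=\chi C=0$ on $[0,T]$.

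It holds, for instance, if every such $\chi$ is a multiple of $\psi$.

### 3.2. The conjugate point and the sign of Ω

**THEOREM 2** *Let the assumptions of Section 3.1, including (A), hold, and let $\Omega>0$ on $K_T\setminus\{0\}$. Then*

*a) $\Omega>0$ on $K\setminus\{0\}$ if and only if $[0,T)$ contains no point conjugate to $T$;*

*b) $\Omega\ge0$ on $K$ if and only if $(0,T)$ contains no point conjugate to $T$.*

*Proof.* We follow the scheme of Hestenes (1951), which Dmitruk (1982) extended to finite-faced cones.

Let $s$ be conjugate to $T$. By (20), $\sigma_1z+\sigma_2a=2M_t(z,a)$, so $\frac d{dt}(\chi\xi)$ is twice the integrand of $\Omega$. By (21), $\chi(T)\xi(T)=-2\omega$. Extending $(\xi,z,a)$ by zero, we get a nonzero $w\in K_s$ with $\Omega(w)=0$.

Next we show that for $s<T$ the map $(z,h)\mapsto G$, with $a=0$ and $z$ supported in $[s,T]$, is onto. Otherwise some $b\ne0$ annihilates its range. The solution of $\dot\chi=-\chi A$, $\chi(T)=-b\eta_1'$, then satisfies $\chi g_j=0$ at $T$ for $j\le q$, and $\chi B=0$ on $[s,T]$. By (A), $\chi g_{q+1}\equiv0$. Since $\frac d{dt}(\chi g_j)=-\chi g_{j+1}$, we get $\chi f_1\equiv0$. This is a nonzero collection of multipliers with $\alpha_0=0$, which is excluded.

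Surjectivity has two consequences. First, by the multiplier rule, every minimizer of $\Omega$ on $K_s$ satisfies (19)–(21). Second, $\bigcup_{s'>s}K_{s'}$ is dense in $K_s$: one cuts off $(z,a)$ near $s$ and restores $G=0$ by a small variation supported near $T$.

Let $Z$ be the set of those $s$ for which $\Omega(w)\le0$ for some nonzero $w\in K_s$. It contains all conjugate points and does not contain $T$. It is empty exactly when $\Omega>0$ on $K\setminus\{0\}$.

The set $Z$ is closed. Indeed, take $s_\nu\to s$ and unit vectors $w_\nu\in K_{s_\nu}$ with $\Omega(w_\nu)\le0$, converging weakly to some $w\in K_s$. The form $\Omega-\int M_t\,dt$ is sequentially weakly continuous, so $\Omega(w)\le0$. If $w$ were zero, positive definiteness of $M_t$ would give $\liminf\Omega(w_\nu)>0$. So $w\ne0$ and $s\in Z$.

Suppose $Z\ne\emptyset$ and let $s^*=\max Z$. By density, $\Omega\ge0$ on $K_{s^*}$. So $\Omega$ has a nonzero minimizer $w$ on this cone, with $\Omega(w)=0$. As $w\notin K_T$, the point $s^*$ is conjugate to $T$. This proves (a). It also shows that $\Omega\ge0$ on $K$ if there is no conjugate point in $(0,T)$.

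Finally, suppose that $s^*>0$ and yet $\Omega\ge0$ on $K$. Then $w$ minimizes $\Omega$ on $K$, so it satisfies (19), (20) on $[0,T]$ with some $\chi$. On $[0,s^*]$ we have $\xi=0$ and $z=a=0$. Hence $\dot\chi=-\chi A$ and $\chi B=0$ there.

Extend this solution of the homogeneous equation to a function $\tilde\chi$ on $[0,T]$. By (A), the pair $(0,\tilde\chi)$ solves (19), (20) with $z=a=0$. By uniqueness it coincides with $(\xi,\chi)$. Thus $w\in K_T$, a contradiction. ∎

Together with Theorem 1, this gives the Jacobi conditions. Under (E) and the assumptions of Theorem 2, the absence of conjugate points in $[0,T)$ implies a strict minimum, and a conjugate point in $(0,T)$ excludes a minimum. The Euler–Jacobi equation is to be taken for the cone prescribed by the table.

### 3.3. An example

**EXAMPLE 1** Let $q\ge2r$ and $k\ge0$. Consider the zero process in the problem
$$\dot x_1=u,\qquad \dot x_j=x_{j-1}\ \ (2\le j\le q),\qquad \dot x_{q+1}=x_q+x_r^2,\qquad |u|\le1,$$
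$$x(0)=x(T)=0,\qquad J=\int_0^T(x_q^2+kx_r^4-x_{q+1}^2)\,dt\to\min .$$
Adding a variable $x_0$ for the integral turns it into Problem A. The linearized system for $x_1,\dots,x_{q+1}$ is controllable. So the multipliers are unique and normal, and the only nonzero component of $\psi$ is $\psi_0=-1$.

For $j\le r$ we have $g_j=\partial/\partial x_j$, hence $W_j\equiv0$ for $j<r$. For $r<j\le q$, induction shows that $g_j-\partial/\partial x_j$ is a combination of $\partial/\partial x_0$ and $\partial/\partial x_{q+1}$ that vanishes where $x_1=\dots=x_r=0$. Therefore, on the invariant subspace $\xi_1=\dots=\xi_q=0$, the map $\Theta$ is simply
$$x_j=y_j\ \ (1\le j\le q),\qquad x_{q+1}=\xi_{q+1},\qquad x_0=\xi_0.$$

The coefficients can thus be read from the problem. Relations (4), (E) and (A) hold, $F_t=z^2+kv^4$, and $K_T=\{0\}$. Writing $\xi$ for $\xi_{q+1}$, we have $h=0$ on $K$ and
$$\Omega=\int_0^T(z^2+\kappa a^2-\xi^2)\,dt,\qquad \dot\xi=z+a,\qquad a\ge0,\qquad \xi(0)=\xi(T)=0 .$$
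The second variation, which corresponds to $a=0$, is positive definite exactly for $T<\pi$.

For $\kappa>0$ the Euler–Jacobi equation is
$$\dot\xi=\frac\chi2+\frac{\chi_+}{2\kappa},\qquad \dot\chi=-2\xi .$$
Thus $\ddot\xi=-(1+1/\kappa)\xi$ while $\xi$ increases, and $\ddot\xi=-\xi$ while it decreases. The distance between consecutive zeros of $\xi$ is
$$T^*=\frac\pi2\Big(1+\sqrt{\frac\kappa{1+\kappa}}\,\Big)<\pi .$$

*The case $q>2r$, $k>0$.* Here $\kappa=k$ by Remark 1. The process gives a strict strong minimum for $T<T^*$, and does not give even a weak minimum for $T>T^*$.

For $T^*<T<\pi$, all short subarcs are strict strong minimizers and the second variation is positive definite, yet there is no weak minimum. The dynamics and the integrand are the same for every $T$. So for each pair $q>2r$, no pointwise condition added to the Jacobi condition for the second variation can produce an adjoint pair for the weak minimum.

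*The case $r=1$, $q=2$, $k=0$.* We show that $\kappa=6/5$. Take a profile with $|\ddot\zeta|<1$, and consider
$$\int\Big(\zeta^2+\frac2{15}-\frac45\dot\zeta^2\Big)ds$$
over a maximal interval where $\dot\zeta\ne0$. Let $\zeta$ run there through an interval of length $b^2$ with center $\zeta_0$. Then $\dot\zeta^2\le b^2-2|\zeta-\zeta_0|$.

With $\zeta$ as the variable of integration, the integrand is a decreasing function of $|\dot\zeta|$. So the integral is smallest when this bound is an equality and $\zeta_0=0$. Its value is then $\frac4{15}b(b^2-1)^2\ge0$. The original integrand is positive where $\dot\zeta=0$, and we conclude that
$$\langle\zeta^2\rangle\ge\tfrac45\langle\dot\zeta^2\rangle-\tfrac2{15}.$$
Dilating the profile so that $\langle\dot\zeta^2\rangle=1/3$ gives $\langle\zeta^2\rangle\ge\frac65\langle\dot\zeta^2\rangle^2$. Equality is approached by smooth admissible approximations of the periodic parabolic spline with $b=1$.

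Hence the process gives a strict Pontryagin minimum for all $T<\pi$. It gives a strong minimum for $T<\frac\pi2\big(1+\sqrt{6/11}\big)\approx2.73$, and fails to do so when $T$ exceeds this value.
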